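# Certifying one-shot optimization via marginal means: the cost of dimension and of an unknown link

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal-mean methods optimize an expensive simulator by recommending an input at which it has never been run. We ask how small an optimality gap the completed runs can *certify* for such a recommendation. Let $f$ be a $k$-times differentiable generalized additive function of $d\ge3$ inputs, observed without noise on an i.i.d. uniform or random Latin hypercube design of size $n$. We determine the answer up to logarithmic factors. For the hardest fixed $f$, the best certificate has order
$$n^{-k}\exp\sqrt{2k\log d\,\log n}.$$
If the link is known, $d$ is replaced by $d-1$, so an unknown link costs exactly one input. For a guarantee that covers all $f$ on the realized design, an unknown link costs a power of $n$, and the order becomes $n^{-2k^2/(2k+1)}$. The marginal means of any interpolant in the model attain these rates. A one-factor-at-a-time design avoids both losses.

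## 1 Introduction

Computer experiments are often too costly to run sequentially. All inputs $\mathbf x_1,\dots,\mathbf x_n\in\mathcal X=[0,1]^d$ are then evaluated at once, and a minimizer of the simulator $f$ must be inferred from this batch. The best evaluated input can be poor when $d$ is large. Kim, Mak, Schuetz and Poon [2025] therefore proposed Black-box Optimization via Marginal Means (BOMM), which fits a transformed additive model and minimizes each marginal mean separately. For generalized additive $f$ of smoothness $k$, they state an optimality gap of $\mathcal O_P(n^{-k/(4k+2)})$, whose exponent is free of $d$.

As those authors point out, no run validates the BOMM recommendation. This suggests a question: **how much can the runs already made prove about it?** A bound on the gap is proved by the data only if it holds for every function in the model that reproduces them. We call the smallest such bound the certified gap.

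Existing theory suggests the answer $n^{-k}$, up to logarithms. Additive models have univariate rates [Stone, 1985]. An unknown link does not change the rate of noisy $L_2$ estimation [Horowitz and Mammen, 2007]. Random points cost only a logarithmic factor in the uniform recovery of $C^k$ functions [Bauer et al., 2017].

We show that this answer is wrong and find the correct one. The number of inputs returns in a factor that exceeds every power of $\log n$, and the unknown link counts as one more input. If the guarantee must be issued before the outputs are seen, the link causes a polynomial loss.

Section 2 gives background and explains the mechanism. Section 3 presents the rates, Section 4 considers the choice of design, and Section 5 concludes. All proofs are in the appendices.

## 2 Background and Motivation

### 2.1 Marginal means

A generalized additive function has the form
$$f=\phi\circ h,\qquad h(\mathbf x)=h_1(x_1)+\dots+h_d(x_d),\tag{1}$$
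with an increasing link $\phi$. The marginal mean $\int\phi^{-1}\circ f\,d\mathbf x_{-l}$ equals $h_l$ up to a constant. Given a fitted model $\hat\phi\circ\hat h$, BOMM thus returns
$$\hat{\mathbf x}_n=(\hat x_{n,1},\dots,\hat x_{n,d}),\qquad \hat x_{n,l}\in\operatorname{Argmin}\hat h_l .\tag{2}$$

### 2.2 Existing guarantees

Kim et al. [2025] fit (1) by the penalized least squares method of Horowitz and Mammen [2007], and bound the gap by the uniform prediction error. Their passage from $L_2$ to $L_\infty$ uses the embedding $W^{1,2}\subset L^\infty$, which requires $d=1$, so we do not rely on it.

Uniform prediction bounds could not give our rates in any case. Take $h=x_1+\dots+x_d$. With probability at least $1/2$, no design point has $h<cn^{-1/d}$, and the link can be changed there by $cn^{-k/d}$ without altering the data. Juditsky, Lepski and Tsybakov [2009] found a similar obstruction with noise.

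The certified gap is a local radius of information [Traub, Wasilkowski and Woźniakowski, 1988]. Bachoc, Cesari and Gerchinovitz [2021] study it for sequential Lipschitz optimization, and Sonnleitner and Ullrich [2023] survey the radius of random information. Dai and Prymak [2026] prove a related random norming theorem for spaces built from commuting partitions. To our knowledge, the rates below are new even for the identity link.

### 2.3 A motivating calculation

The following heuristic is made rigorous in Appendices A and B. Add to $h_1$ a bump of width $D/n$ and height $(D/n)^k$. It disturbs about $D$ runs.

Each disturbed run can be repaired using $q$ other functions, where $q=d-1$ for a known link and $q=d$ otherwise. If these share the repair equally, their bumps are lower by a factor $q$ and can be narrower by a factor $q^{1/k}$. They disturb further runs, which are repaired in turn.

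After $T=k\log D/\log q$ rounds, the bumps fit between design points. Roughly $D^{T/2}$ bumps have been used, and there is room for them while $D^{T/2}\le n$. The largest bump that can be hidden should therefore have height
$$r_n(q):=n^{-k}\exp\sqrt{2k\log q\,\log n}.\tag{3}$$

## 3 Certified Optimization via Marginal Means

### 3.1 The certified gap

Fix integers $d\ge3$ and $k\ge1$, and a constant $B>1$. Write $\|g\|_{C^k}=\max_{0\le j\le k}\|g^{(j)}\|_\infty$.

**Assumption 1.** The objective lies in the class $\mathcal F_B$ of functions (1) such that:

- $\|h_l\|_{C^k}\le B$ for all $l$;
- $\phi\in C^k(\mathbb R)$, $\phi'\ge1/B$, and $|\phi^{(j)}|\le B$ for $1\le j\le k$;
- at least two of the ranges $R_l=h_l([0,1])$ have length at least $1/B$.

**Assumption 2.** The design is i.i.d. uniform on $\mathcal X$, or is a random Latin hypercube. The latter means $x_{i,l}=(\pi_l(i)-U_{i,l})/n$, with independent uniform permutations $\pi_l$ and independent uniform $U_{i,l}\in[0,1]$.

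The lower bounds in Assumption 1 quantify the identifiability condition (A8) of Horowitz and Mammen [2007]. They are additional to the assumptions of Kim et al. [2025].

Call $\tilde f\in\mathcal F_B$ an *interpolant* if $\tilde f(\mathbf x_i)=f(\mathbf x_i)$ for all $i$. Define
$$\Gamma_n(f,\mathbf x)=\sup_{\text{interpolants }\tilde f}\big\{\tilde f(\mathbf x)-\min\tilde f\big\},\qquad \Gamma_n(f)=\inf_{\mathbf x\in\mathcal X}\Gamma_n(f,\mathbf x).$$
These depend on $f$ only through the data. The first is the certified gap of the recommendation $\mathbf x$, and the second is the best certificate available to any method. When the link is *known*, only interpolants with link $\phi$ are admitted.

Below, $\hat{\mathbf x}_n$ is the estimator (2) computed from an interpolant. Our upper bounds hold simultaneously for all choices of this interpolant. "With high probability" (w.h.p.) means on an event whose probability tends to one as $n\to\infty$. Positive constants $c,C$ depend only on $d,k,B$ unless stated otherwise.

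### 3.2 Certification rate for a fixed simulator

Call $f$ *tied* if it satisfies Assumption 1 with some $B'<B$, the function $h_1$ has two distinct minimizers, and $h_2',h_3'$ never vanish. An example is $f=x_2+x_3$.

**Theorem 1.** *Fix $f$, and let Assumptions 1 and 2 hold.*

*(a) With high probability, $\Gamma_n(f,\hat{\mathbf x}_n)\le C(\log n)^{3k/2}\,r_n(d)$.*

*(b) If $f$ is tied, then with high probability $\Gamma_n(f)\ge(\log n)^{-C}\,r_n(d)$.*

*(c) If the link is known, (a) and (b) hold with $r_n(d-1)$ in place of $r_n(d)$. The upper bound then holds simultaneously for all $f\in\mathcal F_B$.*

The proof is in Appendices A and B.

The theorem has three consequences. First, $f$ is itself an interpolant, so the actual gap of $\hat{\mathbf x}_n$ is at most $n^{-k+o(1)}$. By comparison, the earlier exponent $k/(4k+2)$ is always below $1/4$. Second, dimension affects more than the constant, because $r_n(d)/r_n(d-1)$ exceeds every power of $\log n$. Third, $d$ inputs with an unknown link have the same rate as $d+1$ inputs with a known one.

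Part (b) concerns what the data can prove. It does not prevent a particular estimator from having a smaller actual gap at a fixed $f$.

### 3.3 Certification rate for the design

One may want a guarantee after drawing the design but before paying for the runs. The best such guarantee is $\sup_f\Gamma_n(f)$. This is also the minimax optimality gap over $\mathcal F_B$ on the realized design.

**Theorem 2.** *Let Assumption 2 hold, with the link unknown. With high probability,*
$$(\log n)^{-C}\,n^{-\frac{2k^2}{2k+1}}\le\sup_{f\in\mathcal F_B}\Gamma_n(f)\le\sup_{f\in\mathcal F_B}\Gamma_n(f,\hat{\mathbf x}_n)\le C\Big(\frac{\log n}{n}\Big)^{\frac{2k^2}{2k+1}}.$$

The proof is in Appendices A and C.

The loss relative to $n^{-k}$ is $n^{k/(2k+1)}$, which lies between $n^{1/3}$ and $n^{1/2}$. By Theorem 1(c), a known link has no polynomial loss. The difference arises because the link is sampled at the points $h(\mathbf x_i)$, which depend on the simulator. For some $h$, all runs that are informative about one part of $h_1$ have isolated values of $h(\mathbf x_i)$. The link can then absorb a change to that part.

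## 4 Choice of Design

Both losses are caused by the design. Let the *axial design* place $\lfloor n/d\rfloor$ equally spaced points on each edge of $\mathcal X$ through the origin.

**Proposition 3.** *The axial design satisfies $\sup_f\Gamma_n(f,\hat{\mathbf x}_n)\le Cn^{-k}$. Every $n$-point design satisfies $\Gamma_n(x_2+x_3)\ge cn^{-k}$, even if the link is known.*

The proof is in Appendix D. The table collects the rates, omitting logarithmic factors.

| Design | Link | Hardest fixed $f$ | All $f$ on the realized design |
|---|---|---|---|
| i.i.d. or Latin hypercube | known | $r_n(d-1)$ | $r_n(d-1)$ |
| i.i.d. or Latin hypercube | unknown | $r_n(d)$ | $n^{-2k^2/(2k+1)}$ |
| axial | either | $n^{-k}$ | $n^{-k}$ |

Evenly spaced one-dimensional projections, which every Latin hypercube has, are therefore not enough for optimal certification.

## 5 Conclusion

We have determined, up to logarithms, how well a random one-shot experiment can certify a minimizer of a generalized additive function. Marginal means of an interpolant attain the optimal rates, and these rates depend on both the dimension and knowledge of the link.

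The results are asymptotic for fixed $d$. They do not address the cost of computing an interpolant, or optimized designs such as maximin Latin hypercubes. Since the axial design cannot detect interactions, designs that combine its structure with space-filling [Yu and Joseph, 2026] are natural candidates for further study.

## Appendix A. Proof of the upper bounds in Theorems 1 and 2

We write $|S|$ for Lebesgue measure, and call $S$ *empty* if it contains no design point. We first require four lemmas.

**Lemma 1.** *Under Assumption 2:*

*(i) a measurable set $S\subset\mathcal X$ is empty with probability at most $e^{-n|S|/2}$;*

*(ii) any $m$ design points with given distinct indices have joint density at most $e^{dm}$.*

*Proof.* Only the Latin hypercube needs an argument. Carlen, Lieb and Loss [2006, Theorem 1.1] show that, for a uniform permutation $\pi$ and nonnegative $F_i$,
$$\mathbb E\prod_{i=1}^nF_i(\pi(i))\le\prod_{i=1}^n\Big(\frac1n\sum_{j=1}^nF_i(j)^2\Big)^{1/2}.$$
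Let $F(j_1,\dots,j_d)\in[0,1]$ be the fraction of the corresponding grid cell that lies outside $S$. Apply the inequality to $\pi_1,\dots,\pi_d$ in turn. This bounds the probability in (i) by $(n^{-d}\sum F^2)^{n/2}\le(1-|S|)^{n/2}$. The density in (ii) is at most $\{n^m(n-m)!/n!\}^d\le e^{dm}$. ∎

Let $h$ be as in Assumption 1. Define $d+1$ *coordinates* by $y_0(\mathbf x)=h(\mathbf x)$ and $y_l(\mathbf x)=x_l$. For a tuple $g=(g_0,\dots,g_d)$ of univariate functions, with $g_0$ defined on $[-dB,dB]$, put
$$G=\sum_{l=0}^dg_l\circ y_l .$$
The tuple is *invisible* if $G$ vanishes on the design. It is *trivial* if $g_l=\alpha h_l+\beta_l$ for $l\ge1$ and $g_0(z)=-\alpha z-\sum_l\beta_l$. Subtracting a trivial tuple leaves $G$ unchanged.

In this appendix we relabel so that $|R_1|,|R_2|\ge1/B$, and put $\rho=1/(12B)$. Let $I_0$ be the range of $h$ with length $4\rho$ removed from each end. Let $I_l=[0,1]$ for $l\ge1$.

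**Lemma 2.** *For measurable $A_j\subset I_j$ and each $l\in\{0,\dots,d\}$,*
$$\big|\{\mathbf x:y_j(\mathbf x)\in A_j\text{ for all }j\}\big|\ge c|A_l|\Big(1-C\sum_{j\ne l}|I_j\setminus A_j|\Big).$$

*Proof.* For $j=1,2$, let $\sigma_j(u)=\min\{x:h_j(x)=u\}$. If $U_j$ is uniform on $R_j$ or on its middle third, then $\sigma_j(U_j)$ has bounded density, because $|h_j(E)|\le B|E|$. For each $l$ we use a random vector $X^{(l)}$ with independent entries and bounded density.

For $l\ge1$, the entries $j\in\{1,2\}\setminus\{l\}$ are $\sigma_j(U_j)$, with $U_j$ uniform on the middle third of $R_j$. The other entries are uniform. Given the $l$-th entry, every other coordinate $y_j$ lies in $I_j$ and has bounded density. A union bound proves the claim.

For $l=0$, entries $j=1,2$ are $\sigma_j(U_j)$, with $U_j$ uniform on $R_j$. The other entries are uniform. Then $y_0=U_1+U_2+V$, where $V=\sum_{j\ge3}h_j(X^{(0)}_j)$, and each pair $(y_0,y_j)$ has bounded density.

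Any $z\in I_0$ equals $u_1+u_2+v$, with $u_j\in R_j$ at distance at least $2\rho$ from its ends and $v$ in the range of $V$. By the Lipschitz bound, $\mathbb P(|V-v|\le\rho)\ge c$. On that event,
$$R_1\times R_2\text{ contains a square of half-side }\rho\text{ whose center satisfies }u_1'+u_2'+V=z.\tag{4}$$
Hence $y_0$ has density at least $c$ on $I_0$, and a union bound again proves the claim. ∎

The next lemma combines the self-correction idea of Blum, Luby and Rubinfeld [1993] with the stability argument of Hyers [1941].

**Lemma 3.** *Let $g$ be a continuous tuple with $|\{|G|>t\}|\le\varepsilon$. After subtracting a trivial tuple,*
$$|\{y\in I_l:|g_l(y)|>Ct\}|\le C\varepsilon\qquad(0\le l\le d).$$
*If $g_0=0$, the trivial tuple can be taken with $\alpha=0$ and $\sum\beta_l=0$.*

*Proof.* We may assume $\varepsilon\le c$. Write $\approx$ for agreement within $Ct$ outside a set of measure $C\varepsilon$.

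Fix $z_0\in I_0$ and let $\gamma=g_0(z_0+\cdot)$. Apply (4) and Fubini's theorem to $X^{(0)}$, fixing its entries $3,\dots,d$. This gives bounded functions $\gamma_1,\gamma_2$ with
$$\gamma(u+v)+\gamma_1(u)+\gamma_2(v)\approx0\quad\text{on }[-\rho,\rho]^2.$$
Let $r=\rho/4$ and $s\in[0,r]$. Subtract this relation at $(u,z-u)$ from the one at $(u+s,z-u)$, and fix a suitable $u\in[-2r,2r]$. We obtain a number $\mu(s)$, bounded in $s$, with
$$\gamma(z+s)-\gamma(z)\approx\mu(s)\quad\text{for }z\in[-2r,2r].$$

Suppose $s+s'\le r$. Some $z$ satisfies this relation for both $s$ and $s+s'$, while $z+s$ satisfies it for $s'$. Therefore $|\mu(s+s')-\mu(s)-\mu(s')|\le\tau:=Ct$.

Put $\nu(s)=\mu(s)-s\mu(r)/r$ and $H=\sup|\nu|$. For $s\le r/2$ we have $|\nu(s)|\le(H+\tau)/2$. For $s\ge r/2$ we have $|\nu(s)|\le|\nu(r-s)|+\tau$. Thus $H\le3\tau$.

By Fubini's theorem we can now fix $z\in[-3r/4,-r/4]$ and let $s$ vary. This shows that $\gamma\approx$ an affine function on $[-r/4,r/4]$.

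Cover $I_0$ by boundedly many such intervals, with consecutive overlaps of length at least $r/4$. Their affine functions agree within $Ct$ on most of each overlap, and hence within $Ct$ on all of $I_0$. After subtracting a trivial tuple, $g_0\approx0$ on $I_0$. No subtraction is needed if $g_0=0$.

For $l\ge1$, apply Fubini's theorem to $X^{(l)}$, fixing all entries but the $l$-th. This shows that $g_l\approx$ a constant. These constants sum to $\mathcal O(t)$. Adjust one of them so that the sum is zero, and subtract them. ∎

The main step is an expansion argument, similar in spirit to the distance bound for expander codes [Sipser and Spielman, 1996].

**Lemma 4.** *Fix $K$, on which constants may also depend. Say that $h$ has accuracy $\epsilon$ if every invisible tuple with $\max_l\|g_l\|_{C^k}\le K$ is within $\epsilon$ of some trivial tuple on all of $I_1,\dots,I_d$ and on at least half of $I_0$.*

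*(a) For fixed $h$, w.h.p. $h$ has accuracy $C(\log n)^{3k/2}r_n(d)$. For tuples with $g_0=0$, this holds with $r_n(d-1)$ and $\alpha=0$.*

*(b) With high probability, every $h$ has accuracy $C(\log n/n)^{2k^2/(2k+1)}$.*

*Proof.* Let $q=d$, or $q=d-1$ for the second claim in (a).

**Step 1: smallness in measure.** A ball in $C^k$ of a compact interval has a uniform $\eta$-net of size $\exp(C\eta^{-1/k})$ [Kolmogorov and Tikhomirov, 1959]. The same therefore holds for the class of all $h$, and for the class of all $G$.

Take $\eta=(\log n/n)^k$. Suppose $G$ vanishes on the design, and let $G'$ be its net point. Then $\{|G'|>\eta\}$ is empty and contains $\{|G|>2\eta\}$. By Lemma 1(i) and a union bound, w.h.p. all such empty sets have measure at most $C/\log n$. By Lemma 3, we may subtract a trivial tuple so that
$$|\{y\in I_l:|g_l(y)|>C(\log n/n)^k\}|\le C/\log n\qquad(0\le l\le d).\tag{5}$$
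The subtracted tuple has $|\alpha|\le C$, since the original $g_0$ was bounded. So we still have $|g_l^{(k)}|\le C$. Inequality (5) already gives the claims about $I_0$.

**Step 2: heavy cells.** Consider levels $t=w^k$ with $(\log n)^{3/2}/n\le w\le n^{-1/2}$. Divide each $I_l$ into equal cells of length between $w/2$ and $w$. Call a cell *heavy* if the maximum $H$ of $|g_l|$ on it exceeds $t$. Let $N_l(t)$ count the heavy cells in $I_l$, and put $N(t)=\sum_lN_l(t)$.

On a heavy cell, Taylor's theorem and Markov's polynomial inequality give
$$|g_l'|\le C(H/w+w^{k-1})\le CH/w.$$
For $0<\delta\le1/2$, the cell therefore contains an interval of length $c\delta w$ on which $|g_l|>(1-\delta)t$. Taking $\delta=1/2$ and using (5) gives
$$N(t)\,w\le C/\log n.\tag{6}$$
In particular, $N(t)<n$.

**Step 3: expansion for fixed $h$.** Let $(\log n)^{-1/2}\le\delta\le1/2$. Suppose $t$ and $t'=(1-\delta)t/q$ are both levels as in Step 2, and that $N_l(t)\ge1$.

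Let $A_l$ be the union of the $N_l(t)$ intervals found in Step 2. For $j\ne l$, let $A_j$ be $I_j$ with its heavy cells at level $t'$ removed. On the set $S=\{y_j\in A_j\text{ for all }j\}$, one term of $G$ exceeds $qt'$ in absolute value. There are at most $q$ other nonzero terms, each at most $t'$ in absolute value. So $S$ is empty.

Shrink all intervals to have endpoints in $n^{-2}\mathbb Z$. By Lemma 2 and (6), the resulting set still has measure at least $cN_l(t)\delta w$. It is described by $m\le C\{N_l(t)+N(t')\}$ intervals.

At most $n^{Cm}$ sets have a description by $m$ such intervals. By Lemma 1(i), w.h.p. every empty one has measure at most $Cm\log n/n$, simultaneously for all $m$. Compare the two bounds on the measure. When $\delta nw$ exceeds a large multiple of $\log n$, we get
$$N_l(t)\le\theta N(t'),\qquad\theta=\frac{C\log n}{\delta nw}.\tag{7}$$

**Step 4: proof of (a).** Take $\delta=(\log n)^{-1/2}$ and
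$$t_s=\Big\{\frac{C_0(\log n)^{3/2}}{n}\Big\}^k\Big(\frac{q}{1-\delta}\Big)^s.$$
For large $C_0$, (7) gives $N(t_s)\le q^{-s/k}N(t_{s-1})$. With $T=\lceil\sqrt{2k\log n/\log q}\,\rceil$, it follows that
$$N(t_T)<nq^{-T(T+1)/(2k)}\le1.$$
There are thus no heavy cells at level $t_T\le C(\log n)^{3k/2}r_n(q)$.

**Step 5: proof of (b).** Take $\delta=1/2$. We make Step 3 uniform in $h$.

Let $\eta\in[n^{-2},1]$ be a power of two. In the definition of $S$, replace $h$ by a point of its $\eta$-net. Trim $\eta$ from both ends of each component of $A_0$, and shrink to grid endpoints as before. The new set lies in $S$, so it is empty. It contains the set defined using $h$ itself with $3\eta$ trimmed instead.

By Lemma 1(i), w.h.p. all empty sets of the new kind have measure at most $C(m\log n+\eta^{-1/k})/n$, simultaneously for all $m$ and $\eta$.

For $l\ge1$, choose $\eta$ to be a small multiple of $1/\{N(t')+1\}$. The trimming removes only a small constant length from $A_0$, so the lower bound from Lemma 2 persists and (7) still holds. For $l=0$, choose $\eta$ to be a small multiple of $w$. This gives
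$$N_0(t)\le\theta\{N(t')+w^{-1/k}\}.$$

Now put $w_0=C_0(\log n/n)^{2k/(2k+1)}$ and $t_s=w_0^k(2d)^s$. Let $\theta_0\le n^{-c}$ be the value of $\theta$ at $w_0$. Then
$$N(t_s)\le(d+1)\theta_0N(t_{s-1})+\theta_0w_0^{-1/k}.$$
After a bounded number $s$ of steps, $N(t_s)\le1+2\theta_0w_0^{-1/k}$. One more use of (7) gives, for $l\ge1$,
$$N_l(t_{s+1})\le\theta_0+2\theta_0^2w_0^{-1/k}\le o(1)+C\,C_0^{-(2k+1)/k}.$$
This is below one for large $C_0$. ∎

*Proof of the upper bounds.* Let $\tilde\phi\circ\tilde h$ be an interpolant. The tuple $g_0=-\tilde\phi^{-1}\circ\phi$, $g_l=\tilde h_l$ is invisible and has $C^k$ norms at most $C$. Let $\epsilon$ be the accuracy from the relevant part of Lemma 4. Then
$$\|\tilde h-\tilde\alpha h-\tilde\beta\|_\infty\le d\epsilon$$
for some $\tilde\alpha,\tilde\beta$.

On half of $I_0$, the function $-g_0$ is within $\epsilon$ of an affine function with slope $\tilde\alpha$. Since $B^{-2}\le-g_0'\le B^2$, we get $c\le\tilde\alpha\le C$.

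The same statements hold for $\hat h$. Since $\hat{\mathbf x}_n$ minimizes $\hat h$, it is $C\epsilon$-optimal for $h$. It is then $C\epsilon$-optimal for $\tilde h$, and hence for $\tilde\phi\circ\tilde h$.

If the link is known, use $g_0=0$ and $g_l=\tilde h_l-h_l$. The invisibility of this tuple does not involve $y_0$. We may therefore apply Lemma 4(a) with the fixed function $x_1+x_2$ in place of $h$. On a single event, $\tilde h-h$ is within $d\epsilon$ of a constant for every $f$ and every interpolant. The conclusion follows as before. ∎

## Appendix B. Proof of the lower bounds in Theorem 1

Fix a smooth $\psi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\psi(0)=1$.

**Lemma 5.** *Let $f=\phi\circ h$ satisfy Assumption 1 with $B'<B$, and let $a,a'$ minimize $h_1$. Let $g$ be an invisible tuple with $g_0\in C^k(\mathbb R)$. If $\max_l\|g_l\|_{C^k}$ is small enough in terms of $k,B,B'$, then*
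$$\Gamma_n(f)\ge\frac{g_1(a)-g_1(a')}{2B}.$$
*If $g_0=0$, this also holds for a known link.*

*Proof.* Put $h_l^\pm=h_l\pm g_l$ and $\phi^\pm=\phi\circ(\mathrm{id}\mp g_0)^{-1}$. By the chain rule, $\phi^\pm\circ h^\pm\in\mathcal F_B$. On the design we have $h^\pm=(\mathrm{id}\mp g_0)\circ h$, so both functions are interpolants.

At any $\mathbf x$, the optimality gaps of $h^+$ and $h^-$ sum to at least
$$h_1^+(x_1)-h_1^+(a')+h_1^-(x_1)-h_1^-(a)\ge g_1(a)-g_1(a').$$
Finally, $(\phi^\pm)'\ge1/B$. ∎

Let $f$ be tied, with minimizers $a\ne a'$ of $h_1$. Multiplicative constants may now depend on $f$. The *labels* are $0,\dots,d$ for an unknown link and $1,\dots,d$ for a known one. Let $q+1$ be their number.

We build an invisible tuple from non-backtracking walks. Its coefficients resemble the tree vectors that Guruswami, Manohar and Mosheiff [2022] use for sparse random matrices. Here the widths shrink along each walk, and different walks collide, so most of the work is in bounding their overlap.

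Since $h_2'$ and $h_3'$ do not vanish, any two coordinates $y_j,y_l$ have bounded joint density under the uniform law. This gives the following estimate.

> **(P)** List $p$ distinct design points. Impose on each one or two constraints, in different coordinates, of the form $|y_l(\mathbf x_i)-\xi|\le w$. Each $\xi$ is a constant or a coordinate of an earlier listed point. Then all constraints hold with probability at most $C^p$ times the product of their widths $w$.

To prove (P), use Lemma 1(ii) and integrate out the points in reverse order.

**Step 1: scales.** For a sufficiently large constant $C_1$, set
$$T=\big\lfloor\sqrt{2k\log n/\log q}\big\rfloor-3,\qquad L=3T,\qquad M=\lfloor T/2\rfloor,\qquad w_t=\frac{q^{(T-t)/k}}{C_1n}.$$
Then $w_0^k\ge c\,r_n(q)$, and $w_t=n^{-1+o(1)}$ for $0\le t\le L$. Put
$$\Pi(t_1,t_2)=w_0\prod_{t_1\le t<t_2}\max(1,C_1nw_t).$$
We have $n\ge q^{(T+3)^2/(2k)}$ and $q^{T^2/(2k)}=n^{1-o(1)}$. Summing the exponents gives
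$$\Pi(0,L)\le q^{-T/k},\qquad \max\{\Pi(0,M),\Pi(M,L)\}\le n^{-1/4+o(1)}.\tag{8}$$

**Step 2: the construction.** A *walk* of length $t\ge0$ is a sequence $W=(l_0,i_1,l_1,\dots,i_t,l_t)$ of labels and design indices, with $l_0=1$. Its centers are $\xi_0=a$ and $\xi_s=y_{l_s}(\mathbf x_{i_s})$. For $0\le s<t$, it must satisfy
$$l_{s+1}\ne l_s,\qquad i_{s+1}\ne i_s,\qquad|y_{l_s}(\mathbf x_{i_{s+1}})-\xi_s|\le w_s.\tag{9}$$
The condition on indices is void at the first step.

Attach to $W$ the bump $\psi_W(y)=\kappa_W\,\psi((y-\xi_t)/w_t)$. The walk of length zero has $\kappa_W=1$, and an extension $(W,i,l)$ has
$$\kappa_{(W,i,l)}=-\psi_W(y_{l_t}(\mathbf x_i))/q.$$
Thus $|\kappa_W|\le q^{-t}$ and
$$\|\psi_W\|_{C^k}\le Cq^{-t}w_t^{-k}=Cw_0^{-k}.\tag{10}$$
Let $g_l$ be the sum of $\psi_W$ over all walks with last label $l$. For a known link, $g_0=0$.

With high probability, all walks have distinct points and length less than $L$. Indeed, the point just before a first repetition satisfies two constraints in different coordinates. By (P), a repetition within $L$ steps has probability at most $CL^2\Pi(0,L)\to0$. Also by (P), the expected number of walks of length $L$ with distinct points is at most $\prod_{t<L}q^{(T-t)/k}\to0$.

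On this event the sums are finite, and $g$ is invisible. To check this at $\mathbf x_i$, take a walk $W$ that does not end at $i$ and whose bump is nonzero there. Its contribution is cancelled by its $q$ extensions $(W,i,l)$. Every walk that ends at $i$ with a nonzero coefficient is exactly one such extension.

**Step 3: the walks between two locations use few points.** An *anchor* is a pair $(l,\xi)$, where $l$ is a label and $\xi$ is $a$, $a'$, or a point of $n^{-2}\mathbb Z\cap[-dB-1,dB+1]$. There are $\mathcal O(n^4)$ pairs of anchors.

Fix a time window $(t_1,t_2)$ with $t_2\le L$, and anchors $(l,\xi)$ and $(l',\xi')$. A *segment* is a sequence $(l_{t_1},i_{t_1+1},\dots,i_t,l_t)$, with $t_1<t\le t_2$, such that:

- $(l_{t_1},\xi_{t_1})=(l,\xi)$;
- (9) holds for $t_1\le s<t$, with the first width doubled;
- $l_t=l'$ and $|\xi_t-\xi'|\le2w_0$.

We collect the points of all segments in rounds. In each round, choose a segment that has an uncollected point, and let $i_s$ be its first such point. Collect $i_s,i_{s+1},\dots$ one at a time, and give $i_r$ the *entry label* $l_{r-1}$. End the round at the first point that either ends the segment, or lies within $2w_0$ of a previously collected point in a coordinate other than its entry label.

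No point is collected twice. If $i_{r+1}$ had already been collected, the round would have ended at $i_r$.

Consider a round that collects $i_s,\dots,i_{s'}$. Each $i_r$ has a constraint of width at most $2w_{r-1}$, tying it to its predecessor or to the first anchor. The last point has a second constraint, of width $2w_0$, in another coordinate.

For each of the first $m$ rounds, there are at most $L^2$ choices of $(s,s')$. There are at most $(mL+1)^2$ choices of the earlier points or anchors to which its two ends are tied. Summing (P) over these choices, the labels and the indices gives
$$\mathbb P(\text{at least }m\text{ rounds})\le\{Cm^2L^4\,\Pi(t_1,t_2)\}^m.\tag{11}$$
Here $C_1$ absorbs the constant factor per point.

By (8), (11) and a union bound, the following hold w.h.p.:

1. For the window $(0,L)$, every pair of anchors needs at most $\log n$ rounds.
2. For the windows $(0,M)$ and $(M,L)$, every pair of anchors needs at most $16$ rounds.
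3. For the window $(0,L)$, there is no segment from $(1,a)$ to $(1,a)$ or to $(1,a')$.

Property 3 gives $g_1(a)=1$ and $g_1(a')=0$ for large $n$.

**Step 4: few rounds imply few segments.** We claim that $m\ge1$ rounds allow at most $(CmL^2)^{2m+3}$ segments with distinct points.

Order the points by time of collection. Call a point *plain* if it does not end a round. A plain point can be within $2w_0$ of an earlier point only in the coordinate given by its entry label.

Along a segment, an interior local maximum in this order is close to earlier points in two coordinates, so it is not plain. There are thus at most $m$ interior local maxima and at most $m+1$ interior local minima. Mark the two end points, all points that are not plain, and all interior local minima. This gives at most $2m+3$ marks. Record the position, index and two adjacent labels of each mark.

This record determines the segment. Between consecutive marks the points are monotone in the order, so read them downward as $v_0>v_1>\dots>v_r$. For $0<j<r$, the label between $v_j$ and $v_{j+1}$ is the entry label of $v_j$. The label $\lambda$ between $v_{j-1}$ and $v_j$ is therefore not that entry label.

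Given $v_{j-1}$ and $\lambda$, at most one plain point lies within $w_0$ of $v_{j-1}$ in coordinate $\lambda$ and has a different entry label. Two such points would be within $2w_0$ of each other in coordinate $\lambda$, so the later one would not be plain. Hence $v_j$ and the next label are determined, and the claim follows by induction on $j$.

**Step 5: conclusion.** Fix a label $l$ and a location $y$. We count the walks of positive length with last label $l$ whose last center is within $w_0$ of $y$. Each is a segment from $(1,a)$ to the anchor with label $l$ nearest to $y$.

Those of length at most $M$ number at most $(\log n)^C$, by property 2 and Step 4.

For the longer ones, property 1 leaves at most $CL\log n$ choices of $(i_M,l_M)$. Given this choice, split the walk at time $M$, using the anchor with label $l_M$ nearest to $\xi_M$. The two parts are segments for the windows $(0,M)$ and $(M,L)$. By property 2 and Step 4, each part has at most $(\log n)^C$ possibilities.

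So at most $(\log n)^C$ bumps overlap at any location. By (10), $\|g_l\|_{C^k}\le w_0^{-k}(\log n)^{C_2}$ for some $C_2$. Multiply $g$ by $w_0^k(\log n)^{-C_2-1}$ and apply Lemma 5. Since $w_0^k\ge c\,r_n(q)$, this proves part (b) and the lower bound in part (c). ∎

## Appendix C. Proof of the lower bound in Theorem 2

Put $\ell=\log n$ and
$$w=n^{-\frac{2k}{2k+1}}\ell^{-4},\qquad D=nw,\qquad\Delta=w\ell^5,\qquad v=D^{-2}\ell^{-6}.$$
Then $D\to\infty$, $D^2\Delta\le\ell^{-7}$ and $nD\Delta v=1/\ell$.

Let $z_i=x_{i,2}+x_{i,3}$. Call $i$ a *root* if $|x_{i,1}-1/2|\le w$. Call $j\ne i$ a *neighbor* of the root $i$ if $|z_j-z_i|\le\Delta$.

**Step 1: the configuration.** Under the uniform law, $x_1$ is independent of $(x_2,x_3,x_2+x_3)$, and any two of the latter have bounded joint density. With Lemma 1(ii), this gives the following properties w.h.p.

(i) *The values $z_i$ of distinct roots differ by more than $2\Delta$.* The expected number of violations is at most $CD^2\Delta\to0$. Consequently, each neighbor has a unique root and is not itself a root.

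(ii) *Each neighbor $j$ has a coordinate $\lambda(j)\in\{2,3\}$ in which it is more than $v$ from every root.* Otherwise there are roots $i,i',i''$ close to $j$ in $z,x_2,x_3$, respectively. List $j$ first and place the constraints on the roots. The case $i\in\{i',i''\}$ has probability at most $CnD\Delta v\to0$. The remaining cases have probability at most $CnD\Delta(D^2v^2+Dv^2)\to0$.

(iii) *In each of the coordinates $2$ and $3$, every interval of length $2v$ contains at most $\ell$ neighbors.* It suffices to consider $\mathcal O(1/v)$ fixed intervals of length $4v$. Suppose one contains $m=\lceil\ell\rceil$ neighbors, belonging to $p\le m$ roots. List the roots first, then the neighbors grouped by root. There are at most $2^m$ patterns of group sizes. Each has expected count at most $(CD)^p(Cn\Delta v)^m\le(C/\ell)^m$. The total tends to zero.

**Step 2: moving the neighbors.** Fix a design with these properties. For each neighbor $j$, draw $\zeta_j$ independently and uniformly from $[0,w\ell^3]$. For $\lambda=2,3$, let
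$$u_\lambda(x)=\sum_{j:\lambda(j)=\lambda}\zeta_j\,\psi\Big(\frac{x-x_{j,\lambda}}v\Big),$$
and put $h(\mathbf x)=x_2+u_2(x_2)+x_3+u_3(x_3)$.

By (ii), $h(\mathbf x_i)=z_i$ at every root. By (iii), $|h(\mathbf x_j)-z_j|\le2w\ell^4$ at every design point, and
$$\|u_\lambda\|_{C^k}\le Cw\ell^4v^{-k}=C\ell^{-2k}.$$

For a neighbor $j$ with root $i$, consider the event $|h(\mathbf x_j)-z_i|\le w$. It has probability at most $2\ell^{-3}$, since $\zeta_j$ enters $h(\mathbf x_j)$ with coefficient one. By (iii), it shares variables with at most $2\ell^2$ other such events.

The local lemma [Erdős and Lovász, 1975], in its usual symmetric form, states that events of probability at most $p$, each independent of all but $s$ others, can all be avoided if $ep(s+1)\le1$. This condition holds for large $n$. We may therefore fix the $\zeta_j$ so that
$$|h(\mathbf x_j)-z_i|>w\quad\text{for every root }i\text{ and every }j\ne i.\tag{12}$$
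When $j$ is not a neighbor of $i$, (12) holds because $\Delta-2w\ell^4>w$.

**Step 3: hiding a bump.** Let $g_l=0$ for $l\ge2$, and
$$g_1(x)=\frac{w^k}{\ell}\,\psi\Big(\frac{x-1/2}w\Big),\qquad g_0(z)=-\sum_{\text{roots }i}g_1(x_{i,1})\,\psi\Big(\frac{z-z_i}w\Big).$$
By (12), this tuple is invisible for $h$. By (i), the bumps in $g_0$ have disjoint supports, so all $C^k$ norms are $\mathcal O(1/\ell)$.

For large $n$, the function $f=h$ satisfies Assumption 1 with $B'=(1+B)/2$, and has $h_1=0$. Lemma 5 with $a=1/2$ and $a'=0$ gives
$$\Gamma_n(f)\ge\frac{w^k}{2B\ell}=\frac{1}{2B}\,n^{-\frac{2k^2}{2k+1}}(\log n)^{-4k-1}.\qquad∎$$

## Appendix D. Proof of Proposition 3

Restrict two interpolants $\hat f$ and $\tilde f$ to the $l$-th edge. The restrictions have bounded $k$-th derivatives and agree at $\lfloor n/d\rfloor$ equally spaced points. By the Lagrange interpolation remainder, they differ by at most $Cn^{-k}$.

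The point $\hat x_{n,l}$ minimizes the first restriction, so it is $Cn^{-k}$-optimal for the second. Since $\tilde\phi'\ge1/B$, it is also $Cn^{-k}$-optimal for $\tilde h_l$. Summing over $l$ and using $\tilde\phi'\le B$ gives the upper bound.

For any design, some open subinterval of $[0,1]$ of length $1/(n+1)$ contains no $x_{i,1}$. Let $g_1$ be a bump of height $cn^{-k}$ on this interval, and let the other $g_l$ vanish. Lemma 5 with $f=x_2+x_3$ gives the lower bound. ∎

## References

- Bachoc, F., Cesari, T. and Gerchinovitz, S. (2021). Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*. arXiv:2102.01977.
- Bauer, B., Devroye, L., Kohler, M., Krzyżak, A. and Walk, H. (2017). Nonparametric estimation of a function from noiseless observations at random points. *J. Multivariate Anal.* 160.
- Blum, M., Luby, M. and Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. *J. Comput. System Sci.* 47.
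- Carlen, E., Lieb, E. H. and Loss, M. (2006). An inequality of Hadamard type for permanents. *Methods Appl. Anal.* 13. arXiv:math/0508096.
- Dai, F. and Prymak, A. (2026). Sampling discretization of the uniform norm for hyperbolic-cross trigonometric polynomials. arXiv:2610.07679.
- Erdős, P. and Lovász, L. (1975). Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*.
- Guruswami, V., Manohar, P. and Mosheiff, J. (2022). $\ell_p$-spread and restricted isometry properties of random sparse biregular matrices. *Computational Complexity Conference*.
- Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.* 35.
- Hyers, D. H. (1941). On the stability of the linear functional equation. *Proc. Natl. Acad. Sci.* 27.
- Juditsky, A., Lepski, O. and Tsybakov, A. (2009). Nonparametric estimation of composite functions. *Ann. Statist.* 37.
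- Kim, H., Mak, S., Schuetz, A.-K. and Poon, A. (2025). Efficient optimization of expensive black-box simulators via marginal means, with application to neutrino detector design. arXiv:2508.01834.
- Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
- Sipser, M. and Spielman, D. (1996). Expander codes. *IEEE Trans. Inform. Theory* 42.
- Sonnleitner, M. and Ullrich, M. (2023). On the power of iid information for linear approximation. arXiv:2310.12740.
- Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* 13.
- Traub, J. F., Wasilkowski, G. W. and Woźniakowski, H. (1988). *Information-Based Complexity*. Academic Press.
- Yu, W.-Y. and Joseph, V. R. (2026). Space-filling one-factor-at-a-time designs. arXiv:2606.02533.
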